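# Eigenchannel thermalization in a single disordered wire

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavefront shaping excites one transmission eigenchannel of one sample, whereas theories of eigenchannel structure describe averages. We prove a strong form of eigenstate thermalization for the eigenchannels of the isotropic (DMPK) wire with time-reversal symmetry. Let the wire have $N$ modes, length $L$ at least one mean free path $\ell$, and $g=N\ell/L\gg\ln N$. With high probability, *every* eigenchannel has, at *every* depth, an energy density given by an explicit function of its transmission eigenvalue, with relative error $O(\sqrt{\ln N/g})$. The normalized overlaps of distinct eigenchannels obey the same bound. This covers the diffusive regime to within a logarithm of the localization length. For $L\ge4\ell\ln N$ the error bound is optimal up to a factor $\ln N$. The proof counts atypical eigenchannels as critical points on a sphere and reduces the count to a convex problem for two Brownian paths.

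---

Two principles explain why an individual closed system looks thermal. Typicality says that almost all states in an energy shell are alike [1,2]. Eigenstate thermalization says that each eigenstate is already thermal, and that observables have small matrix elements between distinct eigenstates [3,4]. The second is much harder to establish, because eigenstates are selected by the system. For Wigner matrices it has been proved using eigenvector flows and multi-resolvent estimates [5,6].

Fang, Zhao and Tian [7] carried typicality over to open disordered media. Using the concentration of measure (CM), they gave a criterion for almost every incoming wave to produce the average of the eigenchannel structures. Their argument that this average is independent of the sample rests on a further hypothesis, supported by simulations of slabs [7,8]: in a single sample, the structure of each eigenchannel is a universal function of its transmission eigenvalue. For wires they left the fluctuations of these structures open. The hypothesis is the open-system counterpart of eigenstate thermalization. It also decides whether an open channel reliably stores energy inside a given sample, a question posed and studied experimentally by Bender *et al.* [9].

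Analytic work has concerned averages and eigenvalues. Davy *et al.* [10] proposed a mean profile containing an empirical function. Gaspard and Goetschy [11] recently derived the mean profile from a matrix transport equation, at the level of a saddle-point approximation. Wang and Wolfs [12] proved limit laws for the transmission eigenvalues of the unitary DMPK ensemble. We know of no theorem on the structure of an individual eigenchannel in a diffusive sample. Lipschitz concentration does not apply directly, since singular vectors change abruptly at avoided crossings.

In this work we treat the isotropic wire of Dorokhov, Mello, Pereyra and Kumar (DMPK) [13,14], with time-reversal symmetry and $L\ge\ell$. Our results are the following.

- We prove a nonasymptotic concentration inequality for all $N$ eigenchannel structures at once, open and closed [Eq. (5)]. It is effective whenever $g\gg\ln N$.
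- We identify the structure in closed form [Eq. (3)], including the boundary layers and the edge of the spectrum.
- We show that the same inequality controls the coherence between any two eigenchannels. It extends to general observables at a given cross section [Eq. (8)].
- We show that for $L\ge4\ell\ln N$ the error bound is optimal up to a logarithm (Theorem 2).

We measure lengths in units of $\ell$, so that $g=N/L$. A wave is a pair $E(x)=(E_+,E_-)\in\mathbb C^N\times\mathbb C^N$ of right- and left-moving current amplitudes. It obeys the Stratonovich equation

$$dE_+=dS\circ E_-,\qquad dE_-=d\bar S\circ E_+,\qquad 0\le x\le L. \tag{1}$$

Here $S$ is a complex symmetric matrix. Its entries $S_{ab}$, $a\le b$, are independent circular complex Brownian motions with $\mathbb E|dS_{ab}|^2=(1+\delta_{ab})\,dx/N$. (The usual convention has $N+1$ in place of $N$, which only rescales $\ell$.) The flux $\|E_+\|^2-\|E_-\|^2$ is conserved.

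*Construction of the theory.* There are five steps. We state the results and describe the mechanism here. Complete proofs are in the Supplemental Materials (SM).

*Step 1 – the problem and the concentration inequality.* Write the transmission matrix as $\sum_n u_n\sqrt{\tau_n}\,v_n^\dagger$, with $\tau_n=1/\cosh^2\phi_n$ and $0<\phi_1<\dots<\phi_N$. The $n$th eigenchannel $E_n(x)$ is the solution of Eq. (1) with $E_+(0)=v_n$ and $E_-(L)=0$. Its structure is $W_n(x)=E_n^\dagger(x)\cdot E_n(x)$.

Put $\phi_e=\sqrt{L(L+1)}+\operatorname{arsinh}\sqrt L$ and $\tau_e=1/\cosh^2\phi_e$. For $\tau=1/\cosh^2\phi$ with $0\le\phi<\phi_e$, the equation

$$\operatorname{artanh}w+Lw=\phi+\frac{i\pi}{2} \tag{2}$$

has a unique solution with $\operatorname{Im}w>0$ [SM (S2)]. Define

$$\mathcal W_\tau(x)=\tau\,\frac{\operatorname{Im}\big[\sinh 2w(L-x)+w\cosh 2w(L-x)\big]}{\operatorname{Im}w}. \tag{3}$$

We extend this to $\tau_e$ by continuity and set $\mathcal W_\tau=\mathcal W_{\tau_e}$ for $\tau<\tau_e$. For fixed $\tau$, fixed $x/L\in(0,1)$ and $L\to\infty$,

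$$\mathcal W_\tau(x)\simeq\frac{2L}{\pi}\,\tau\cosh\!\big[2\phi(1-x/L)\big]\sin\frac{\pi x}{L}. \tag{4}$$

Equation (4) is the disorder average obtained in Ref. [11]. Our main result removes the average.

**Theorem 1.** *There is an absolute constant $C$ such that, in the model (1), for all $N\ge2$, $L\ge1$ and $0<\varepsilon\le1$,*

$$\Pr\left(\max_{n,m}\ \max_{0\le x\le L}\left|\frac{E_n^\dagger(x)\cdot E_m(x)}{\sqrt{\mathcal W_{\tau_n}(x)\,\mathcal W_{\tau_m}(x)}}-\delta_{nm}\right|>\varepsilon\right)\le N^{C}e^{-g\varepsilon^2/C}. \tag{5}$$

The error is relative, so the theorem also resolves the exponentially small tails of closed channels. For $1\ll L\ll N/\ln N$, every channel with $\tau_n$ bounded below has $W_n(L/2)\simeq2L\sqrt{\tau_n}/\pi$ with high probability. In this model that answers the question of Ref. [9].

*Step 2 – eigenchannels as critical points.* Time reversal splits each eigenchannel into two real solutions. Their initial values are critical points of $v\mapsto\ln\|M_Lv\|$ on the sphere $S^{2N-1}$, where $M_x$ is the transfer matrix. We bound the expected number of critical points whose path $a(x)=\ln\|M_xv\|$ is atypical. For fixed $v$ this path is Brownian, and the gradient at $v$ has a conditionally Gaussian structure [SM (S1)]. Kac–Rice counting of this kind is familiar from random landscapes [15]. A related change of viewpoint gives the shape of eigenvectors in one dimension [16].

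*Step 3 – the Jacobian.* The count contains a Hessian determinant. A careless estimate of it loses a factor $e^{CL}$, which would confine us to $L\ll\sqrt N$. We therefore split it into two factors. One is a polynomial in the transfer matrix, whose mean solves a closed equation. The other is sensitive only to nearby eigenvalues. We control it along the characteristics of the large-$N$ DMPK equation [14], using the stochastic method of characteristics [17] [SM (S3)].

*Step 4 – convexity.* The density of the gradient brings in a second Brownian path $b$. The two paths carry the formal weight

$$\exp\left\{-\frac N2\int_0^L\big[(a'-1)^2+(b'-1)^2\big]dx-N\ln\int_0^L e^{2(b-a)}dx\right\}. \tag{6}$$

This weight is log-concave, as happens for the hyperbolic sigma model in horospherical coordinates [18]. Its maximizer is explicit and gives Eq. (3). The maximum cancels the Jacobian and the volume of the sphere, including all terms of order $N$ and $L$ in the exponent. Only a Brownian fluctuation of variance $1/g$ remains [SM (S4)]. No estimate of the dependence of $v_n$ on the disorder is needed.

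*Step 5 – coherence and the size of fluctuations.* In the same representation, the coherence between two eigenchannels is a Gaussian martingale conditioned to return to zero. This gives the off-diagonal part of Eq. (5). Since a Brownian path rarely stays in a narrow tube, we also obtain a lower bound [SM (S5)].

**Theorem 2.** *For each $p>0$ there is $C_p$ with the following property. Let $N\ge2$, $L\ge1$ and $g\ge C_p\ln N$. With probability at least $1-N^{-p}$, every eigenchannel with $\tau_e\le\tau_n\le N^{-2}$ satisfies*

$$\max_x\left|\ln\frac{W_n(x)}{\mathcal W_{\tau_n}(x)}\right|\ge\frac1{C_p\sqrt{g\ln N}}, \tag{7}$$

*and such eigenchannels exist if $L\ge4\ln N$.*

*General observables.* Fix a depth $x$ and a nonrandom $2N\times2N$ matrix $\hat O$ with $\|\hat O\|\le1$. Let $o_\pm$ be the normalized traces of its two diagonal $N\times N$ blocks, and put $\mathcal O_\tau=\frac12o_+(\mathcal W_\tau+\tau)+\frac12o_-(\mathcal W_\tau-\tau)$. Under the assumptions of Theorem 1, with probability at least $1-N^Ce^{-g\varepsilon^2/C}$,

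$$\big|E_n^\dagger\hat OE_m-\delta_{nm}\mathcal O_{\tau_n}\big|\le\varepsilon\sqrt{\mathcal W_{\tau_n}\mathcal W_{\tau_m}}\quad\text{for all }n,m \tag{8}$$

[SM (S6)]. Now take an incoming wave $\sum c_nv_n$ with *arbitrary* weights $|c_n|^2$, and put $\bar{\mathcal W}=\sum|c_n|^2\mathcal W_{\tau_n}$. For independent uniform phases, its expectation of $\hat O$ equals $\sum|c_n|^2\mathcal O_{\tau_n}$ with root-mean-square error at most $2\varepsilon\bar{\mathcal W}$. If only $k$ channels are excited, the error is at most $k\varepsilon\bar{\mathcal W}$ for all phases. The equal-weight ensemble of Ref. [7] is thus one of many ensembles that depend on the sample only through its eigenvalues.

Our proofs use the isotropy of the model (1). They do not cover the microscopic Helmholtz equation or wide slabs. We also leave open whether $g\gg\ln N$, rather than $g\gg1$, is necessary for all channels to thermalize simultaneously.

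---

# Supplemental Materials

The proofs are arranged as follows.

- Sec. S0: conventions and quoted results.
- Sec. S1: real solutions, and the removal of one mode.
- Sec. S2: the limiting structure.
- Sec. S3: estimates on the eigenvalues.
- Sec. S4: the counting inequality.
- Sec. S5: proofs of Theorems 1 and 2.
- Sec. S6: derivation of Eq. (8).

## S0 Conventions and quoted results

$C$ denotes absolute constants that may change from line to line, and $\Lambda=\ln N$. We take $N$ and $g$ larger than an absolute constant. Otherwise Theorem 1 is trivial and Theorem 2 is vacuous.

We regard $\mathbb C^N$ as a real space with $\langle\xi,\xi'\rangle=\operatorname{Re}\xi^\dagger\xi'$. Determinants and adjoints $M^*$ refer to this real structure, while $v^\perp$ is the *complex* orthogonal complement. The norm of a path is its maximum modulus. A *Brownian path* is a centered real Brownian motion started at $0$ with variance $x/N$.

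Besides Itô calculus and the Cameron–Martin formula we use four standard facts.

**(T1)** A continuous local martingale started at $0$ satisfies $\Pr(\sup\mathcal M\ge u,\ \langle\mathcal M\rangle\le V)\le e^{-u^2/2V}$.

**(T2)** Decreasing the covariance of a centered Gaussian process cannot decrease the probability of a closed symmetric convex set [19].

**(T3)** Consider Eq. (1) with $\nu$ modes and the same variance $1/N$. Smooth symmetric functions of $\lambda_k=\cosh2\phi_k$ evolve with the DMPK generator [13,14]

$$\mathcal L=\frac2N\sum_{k=1}^\nu\Big[(\lambda_k^2-1)\partial_{\lambda_k}^2+\Big(2\lambda_k+\sum_{l\ne k}\frac{\lambda_k^2-1}{\lambda_k-\lambda_l}\Big)\partial_{\lambda_k}\Big].$$

In particular, the quadratic variation of such a function $f$ grows at the rate $N^{-1}\sum_k|\partial f/\partial\phi_k|^2$.

**(T4)** Under Haar measure on $U(N)$, a real function that is $1$-Lipschitz in Hilbert–Schmidt norm deviates from its mean by more than $u$ with probability at most $2e^{-Nu^2/C}$ [20].

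## S1 Real solutions

### S1.1 Decomposition of an eigenchannel

Let $X\psi=S\bar\psi$, and let $M_x$ solve $dM=dX\circ M$ with $M_0=1$. Then $(M_xv,\overline{M_xv})$ solves Eq. (1) for every $v$. The real-linear map $M_x$ is symplectic, so $\|M_x^{-1}\|=\|M_x\|$.

Put $P_x=M_x^*M_x$. This is a nondegenerate diffusion on the positive symplectic matrices, so $P_L$ almost surely has simple spectrum. There are complex orthonormal bases $v_n,u_n$ with

$$M_Lv_n=e^{\phi_n}u_n,\qquad M_L(iv_n)=e^{-\phi_n}iu_n.$$

We use signed indices $j=\pm1,\dots,\pm N$, with $v_{-n}=iv_n$ and $\phi_{-n}=-\phi_n$. Put $a_j(x)=\ln\|M_xv_j\|$ and $\mathbf e_j=(M_xv_j,\overline{M_xv_j})$. Then

$$E_n=\frac{\sqrt{\tau_n}}2\big(e^{-\phi_n}\mathbf e_n-ie^{\phi_n}\mathbf e_{-n}\big),\qquad \mathbf e_j^\dagger\cdot\mathbf e_k=2\langle M_xv_j,M_xv_k\rangle. \tag{S1}$$

Indeed, this solution has $E_+(0)=v_n$, $E_-(L)=0$ and $E_+(L)=\sqrt{\tau_n}u_n$.

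The reflected sample $\check M_x=M_{L-x}M_L^{-1}$ is driven by $S(L-x)-S(L)$, so it has the same law as $M$. It has the same $\phi_n$, with $\check v_n=iu_n$ and $M_xv_{-n}=e^{-\phi_n}\check M_{L-x}\check v_n$. Since $\mathbf e_n^\dagger\cdot\mathbf e_{-n}$ is real, the cross term in $W_n$ vanishes, and

$$W_n(x)=\frac{\tau_n}2\Big[e^{2a_n(x)-2\phi_n}+e^{2\check a_n(L-x)}\Big]. \tag{S2}$$

### S1.2 Removing one mode

For the $\nu$-mode process and a unit vector $v$, define real paths $a,y$, a path $z\in v^\perp$, and operators $P'$ on $v^\perp$ by

$$Pv=e^{2a}(v+y\,iv+z),\qquad \langle\xi,P'\xi\rangle=\min_{t\in\mathbb R}\|M(\xi+tv)\|^2. \tag{S3}$$

These are functions of $P$. Note that $y_L\,iv+z_L$ is the gradient of $v\mapsto a_L$ on the sphere.

**Lemma 1.1.** *Fix $v$.*

(i) *$a-\nu x/N$ is a Brownian path, and $P'$ is an independent copy of the $(\nu-1)$-mode process $P$.*

(ii) *Given $(a,P')$, $z$ is a centered Gaussian process with independent increments and covariance $\frac2N\int_0^xe^{-2a}P'$.*

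(iii) *Given $(a,P',z)$, the variable $y_L$ has a density bounded by $(N/8\pi D)^{1/2}$, where $D=\int_0^Le^{-4a}$.*

*Proof.* This is the horospherical decomposition of Brownian motion, which we verify directly. By unitary invariance let $v$ be the first basis vector. Write $S=S_{11}vv^T+\sigma v^T+v\sigma^T+S'$ in block form, and put $\gamma=\operatorname{Im}S_{11}$. Define the anti-Hermitian matrix $\kappa=-i\gamma vv^\dagger-\sigma v^\dagger+v\sigma^\dagger$ and the map $H\psi=vv^T\bar\psi$. Let

$$d\hat M=\Big(dX+d\kappa+\frac\nu NH\,dx\Big)\circ\hat M,\qquad \hat M_0=1.$$

The covariances of $S$ give $dX^2=\frac{\nu+1}Ndx$ and $d\kappa\,dS=\frac\nu Nvv^Tdx$. Hence $[dX,d\kappa]=-\frac{2\nu}NH\,dx$. In Itô's formula for $\hat P=\hat M^*\hat M$ this commutator cancels the $H$ term:

$$d\hat P=2\hat M^*dX\,\hat M+\frac{2(\nu+1)}N\hat P\,dx.$$

The same equation holds for $(P,M)$. The polar factor of a symplectic matrix is unitary, and the law of $X$ is unitarily invariant. So both $P$ and $\hat P$ solve $dP=2P^{1/2}d\tilde X\,P^{1/2}+\frac{2(\nu+1)}NP\,dx$, with $\tilde X$ distributed as $X$. The coefficients are smooth, so the two processes have the same law.

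Now, for $\xi\in v^\perp$,

$$\begin{aligned}
(X+\kappa)v&=\operatorname{Re}S_{11}\,v,\\
(X+\kappa)\xi&=2\langle\sigma,\xi\rangle v+S'\bar\xi,\\
(X+\kappa)iv&=2\gamma v-2i\sigma-\operatorname{Re}S_{11}\,iv.
\end{aligned}$$

Thus $\hat M$ is block triangular with diagonal $(e^a,M',e^{-a})$. Here $a=\operatorname{Re}S_{11}+\nu x/N$, $M'$ is driven by $S'$, and $P'=M'^*M'$. Solving for the first row gives

$$z=2\int e^{-a}M'^*d\sigma,\qquad y=2\int e^{-2a}d\gamma+(\text{a functional of }a,S',\sigma).$$

The processes $a,S',\sigma,\gamma$ are independent, and (i)–(iii) follow. $\Box$

## S2 The limiting structure

### S2.1 A conformal map

For $w=\alpha+i\beta$ with $\beta>0$ put $\Psi(w)=\operatorname{artanh}w+Lw$. Then

$$\Psi-\frac{i\pi}2=Lw+\frac12\ln\frac{w+1}{w-1},\qquad \operatorname{Im}\Psi-\frac\pi2=\beta\Big(L-\frac12\int_{-1}^1\frac{dt}{|w-t|^2}\Big). \tag{S4}$$

The last bracket increases strictly with $\beta$. It is negative at $\beta=0^+$ exactly when $|\alpha|<\alpha_e=\sqrt{1+1/L}$. So $\{\operatorname{Im}\Psi<\pi/2\}$ is the region below an arc over $[-\alpha_e,\alpha_e]$. Arcs of this kind appear in Biane's analysis of free convolution [21].

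On the arc $\operatorname{Re}\Psi'=\partial_\beta\operatorname{Im}\Psi>0$, so $\operatorname{Re}\Psi$ increases strictly with $\alpha$, from $-\phi_e$ to $\phi_e$. On the real axis $\Psi'=L+1/(1-w^2)$ is positive for $|w|<1$ and negative for $1<|w|<\alpha_e$. Hence $\Psi$ maps the boundary of the region bijectively onto the boundary of the strip $0<\operatorname{Im}\zeta<\pi/2$, with $\pm1\mapsto\pm\infty$. By the argument principle it has an analytic inverse $w(\zeta)$, continuous on the closed strip. Moreover $|w|<3$, and $\alpha$ has the sign of $\operatorname{Re}\zeta$.

Define

$$F(\zeta)=-\ln(1-w^2)+L(1+w^2),\qquad U(\phi)=\operatorname{Re}F(\phi+i\pi/2).$$

Then $F'=2w$.

### S2.2 The optimal paths

For $|\phi|\le\phi_e$ take $w=w(\phi+i\pi/2)$ and put

$$h=\cos2\beta x+(1+\alpha)\frac{\sin2\beta x}\beta,\qquad A_\phi=\alpha x+\tfrac12\ln h,\qquad B_\phi=\alpha x-\tfrac12\ln h.$$

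All formulas extend to $\beta=0$ by continuity. For $\pm\phi>\phi_e$, the paths and their parameter $w$ are frozen at their values at $\pm\phi_e$.

By (S4), $h=\sin\theta/\sin\theta_0$, where $\theta=\theta_0+2\beta x$ runs from $\theta_0=\arg(w+1)$ to $\arg(w-1)$. Thus $h$ is positive and concave, with $h(0)=1$ and $h(L)=|w+1|/|w-1|$. In particular,

$$1\le h\le1+5x\le6L\qquad(\phi\ge0). \tag{S5}$$

Also $e^{2A_\phi}=\operatorname{Im}[(1+w)e^{2wx}]/\beta$, and $\phi\to-\phi$ sends $w\to-\bar w$. With (S4) this gives, for $|\phi|\le\phi_e$,

$$A_\phi(L)=\phi,\qquad A_{-\phi}(x)=A_\phi(L-x)-\phi,\qquad \mathcal W_\tau(x)=\frac\tau2\Big[e^{2A_\phi(x)-2\phi}+e^{2A_\phi(L-x)}\Big]. \tag{S6}$$

We have $A'=\alpha+\beta\cot\theta$ and $B'=\alpha-\beta\cot\theta$. With $\rho=\beta^2/\sin^2\theta$,

$$\begin{gathered}
B''=-A''=2\rho,\qquad B'(0)=-1,\qquad B'(L)=1,\qquad A'(L)=2\alpha-1,\\
\int_0^L\rho=1,\qquad e^{2(B-A)}=\frac{\rho}{|1+w|^2}.
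\end{gathered} \tag{S7}$$

**Lemma 2.1.** (i) *Let $\mathcal S=\frac12\int_0^L[(A'-1)^2+(B'-1)^2]$. For all $\phi\ge0$,*

$$1+U(\phi)-2\phi\le\mathcal S-\ln|1+w|^2+2(\alpha-1)\big(\phi-A_\phi(L)\big). \tag{S8}$$

(ii) *If $\phi<\tilde\phi$, then $A_{\tilde\phi}-A_\phi$ is nondecreasing in $x$.*

*Proof.* (i) The integrand of $\mathcal S$ is $(\alpha-1)^2+\rho-\beta^2$, so $\mathcal S=1+L\operatorname{Re}(1-w)^2$. For $\phi\le\phi_e$, (S4) gives $U-2\phi=L\operatorname{Re}(1-w)^2-\ln|1+w|^2$, so (S8) is an equality. For $\phi>\phi_e$ use $U'=2w(\phi+i\pi/2)\le2\alpha_e$.

(ii) It suffices to treat $-\phi_e<\phi<\tilde\phi<\phi_e$, where $\alpha<\tilde\alpha$. The slope $p=A_\phi'$ obeys $p'=-2|p-w|^2$ and decreases from $2\alpha+1$ to $2\alpha-1$. So $\tilde p>p$ at both ends.

Suppose $\tilde p<p$ on a maximal interval $(x_1,x_2)$. Then $(\tilde p-p)'(x_1)\le0\le(\tilde p-p)'(x_2)$. But at a crossing $(\tilde p-p)'=4(\tilde\alpha-\alpha)p+\text{const}$, which is strictly larger at $x_1$ than at $x_2$. This is a contradiction. $\Box$

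## S3 Estimates on the eigenvalues

### S3.1 The mean of a determinant

For $\nu$ modes put

$$q(\zeta)=\prod_j\cosh(\zeta-\phi_j)=\prod_{k=1}^\nu\frac{\lambda_k+\lambda}2,\qquad\lambda=\cosh2\zeta.$$

Insert $(\lambda_k^2-1)/(\lambda_k+\lambda)=\lambda_k-\lambda+(\lambda^2-1)/(\lambda_k+\lambda)$ into (T3) and symmetrize the double sum. The result is

$$N\mathcal Lq=\big[\nu(\nu+3)-(\lambda^2-1)\partial_\lambda^2-4\lambda\partial_\lambda\big]q. \tag{S9}$$

**Lemma 3.1.** *For $\nu=N-2$ modes and $\phi\ge0$,*

$$\mathbb E\det(1+e^{-2\phi}P_L)\le CN^24^Ne^{N(F(\phi)-2\phi)-L+\phi}.$$

*Proof.* The determinant equals $4^\nu e^{-2\nu\phi}q(\phi)$. The Gegenbauer polynomials $Q_l(\zeta)=C_l^{(3/2)}(\lambda)$ diagonalize (S9), so

$$\mathbb Eq(\phi)=\sum_{l=0}^\nu \omega_l\,Q_l(\phi)\,e^{[\nu(\nu+3)-l(l+3)]/g},\qquad\text{where }\ \sum_l\omega_lQ_l(\zeta)=\cosh^{2\nu}\zeta.$$

The three-term recurrence shows that $\omega_l\ge0$. Each $Q_l$ is a positive combination of $e^{2(l-2k)\zeta}$, $0\le k\le l$, with leading coefficient at least $1$ and coefficient sum $\binom{l+2}2$. Hence $e^{2l\zeta}\le Q_l(\zeta)\le N^2e^{2l\zeta}$ for $\zeta\ge0$.

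Write $\phi=r+Lw$ with $w=w(\phi)=\tanh r$. Completing the square gives $2l\phi-l(l+3)/g\le2lr+(Nw-\frac32)^2/g$. Also $\nu(\nu+3)/g\le NL-L$. Therefore

$$\mathbb Eq(\phi)\le CN^2(\cosh r)^{2N-4}e^{NL(1+w^2)-L-3Lw}\le CN^2e^{NF(\phi)-L-3\phi}.\qquad\Box$$

### S3.2 The local factor

Return to $N$ modes, and put $\Theta_n=\prod_{j\ne n}|\tanh(\phi_j-\phi_n)|$, the product running over signed $j$.

**Proposition 3.2.** *There are absolute constants $C_0,C_1$ with the following property. Let $\phi_+=L+\frac12\ln L+C_0$ and $C_1\Lambda\le K\le g/C_1$. On an event $\mathcal E$ of probability at least $1-N^Ce^{-K}$:*

(a) *$\|M_x\|\le Ne^x$ for all $x$, and $\phi_N\le\phi_+$;*

(b) *every point of $[0,\phi_+]$ lies within $\Lambda$ of some $\phi_n$;*

(c) *$\Theta_n\le\exp\{CK+N[U(\phi_n)-F(\phi_n)]\}$ for all $n\ge1$.*

*Proof of* (a). Apply Lemma 1.1(i) and (T1) to the $2N$ real basis vectors. This gives $\|M_x\|^2\le2Ne^{2x+2}$ for all $x$, except with probability $2Ne^{-g/2}$.

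Next, $\mathbb E\|M_Lv\|^{2g}=e^{2gL+2g}$ for fixed $v$. The average of $|\langle v,v_N\rangle|^{2g}$ over the sphere is

$$\frac{\Gamma(g+\frac12)\Gamma(N)}{\Gamma(\frac12)\Gamma(N+g)}\ge(CL)^{-g}.$$

Thus $\mathbb Ee^{2g\phi_N}\le(CL)^ge^{2gL}$. Markov's inequality gives $\Pr(\phi_N>\phi_+)\le e^{-g}$ for a suitable $C_0>0$.

*Proof of* (b) *and* (c). Fix $\phi\in[0,\phi_+]$. We compare two characteristics, one ending at $\phi$ and one near $\phi+i\pi/2$.

**Step I: choice of the characteristics.** For $\eta\in[\pi/4,\pi/2)$ write $w=w(\phi+i\eta)=\tanh(r_0+i\eta_0)$. Then $\phi=r_0+L\alpha$, $\eta=\eta_0+L\beta$, $r_0\ge0$, and

$$\beta=\frac{\sin2\eta_0}{\cosh2r_0+\cos2\eta_0}\le\tan\eta_0,\qquad\alpha=(1+\beta\tan\eta_0)\tanh r_0. \tag{S10}$$

Since $\phi\ge r_0+L-2Le^{-2r_0}$, we have $e^{2r_0}\le CL$. Either $L\beta\ge\pi/8$ or $\eta_0\in[\pi/8,\eta]$. In both cases $L\beta\ge\cos\eta/C$.

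For large $C_1$, continuity therefore gives an $\eta$ with

$$N\beta\cos\eta=K.$$

For this $\eta$ we have $g\cos^2\eta\le CK$ and $\cos\eta\ge1/N$. Also $\tan\eta_0\ge\eta/(1+L)\ge1/N$.

Throughout the strip $\operatorname{Re}[1+L(1-w^2)]>0$, because $|\alpha|<\alpha_e$. Hence $\partial_\eta(L\beta)=1-\operatorname{Re}[1+L(1-w^2)]^{-1}\le1$, and

$$N[\operatorname{Re}F(\phi+i\eta)-U(\phi)]=2N\int_\eta^{\pi/2}\operatorname{Im}w(\phi+it)\,dt\le\pi K+Cg\cos^2\eta\le CK. \tag{S11}$$

The two characteristics are

$$\zeta_x=r_0+i\eta_0+wx,\qquad \zeta_x^\circ=r^\circ+w^\circ x,\qquad w^\circ=w(\phi)=\tanh r^\circ.$$

Subtracting the two expressions for $\phi$ and using (S10),

$$0\le r^\circ-r_0\le L\beta\tan\eta_0\le(\tfrac\pi2-\eta_0)\tan\eta_0\le1.$$

So $|\operatorname{Re}\zeta_x-\zeta^\circ_x|\le1$ for all $x$. Write $\eta_x=\operatorname{Im}\zeta_x$.

**Step II: evolution equations.** In Steps II and III, $\phi_j$ refers to $P_x$. Put

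$$f=\ln q,\qquad t_k^\pm=\tanh(\zeta\pm\phi_k),\qquad\mu_k=\frac{t_k^++t_k^-}2,\qquad\mu=\frac1N\sum_k\mu_k=\frac{f'}{2N},$$

where primes denote $\partial_\zeta$. We have $\partial f/\partial\phi_k=t_k^+-t_k^-$ and $1+t_k^+t_k^-=2\mu_k\coth2\zeta$. With these, (S9) becomes

$$\mathcal Lf=N+1-N\mu^2-\frac1N\sum_k\mu_k^2,\qquad\mathcal L\mu=-\mu\mu'-\frac1{N^2}\sum_k\mu_k\mu_k'. \tag{S12}$$

At $\zeta=\zeta_x$ put $s_j=|\operatorname{sech}(\zeta-\phi_j)|$ and $R=\frac1{2N}\sum_js_j^2$. Term by term one checks that

$$\operatorname{Im}\mu=\tfrac12R\sin2\eta_x,\quad\operatorname{Re}\mu'\ge R\cos2\eta_x,\quad\frac1N\sum_k|\mu_k'|\le R,\quad s_j,|\mu_k|\le\frac1{\cos\eta_x}. \tag{S13}$$

Let $\Delta=\mu(\zeta_x)-w$ and $Y=N\Delta\cos\eta_x$, so that $Y_0=0$. By (S12) and (S13),

$$dY=-(\mu'+\beta\tan\eta_x)Y\,dx+e_x\,dx+d\mathcal M,\qquad|e_x|\le R,\qquad d\langle\mathcal M,\bar{\mathcal M}\rangle\le R\,dx.$$

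Furthermore $\operatorname{Re}\mu'+\beta\tan\eta_x\ge R\cos^2\eta_x-|\Delta|\tan\eta_x$. So $\varrho=(1+|Y|^2)^{1/2}$ satisfies

$$d\varrho\le\Big(\frac{|Y|^2}{N\cos^2\eta_x}+2R\Big)dx+d\mathcal M_1,\qquad d\langle\mathcal M_1\rangle\le R\,dx. \tag{S14}$$

Stop when $|Y|$ first reaches $K/4$. Until then $|\Delta|\le\beta/4$. Since $d\eta_x=\beta\,dx$,

$$\int R\,dx\le\frac54\ln\frac{\tan\eta}{\tan\eta_0}\le3\Lambda,\qquad\int\frac{dx}{N\cos^2\eta_x}\le\frac1K. \tag{S15}$$

By (T1), $\sup\mathcal M_1\le K/16$ except with probability $e^{-K}$, if $C_1$ is large. Then $\varrho\le1+K/8+6\Lambda<K/4$, and the process is never stopped.

The same computation applies on the real characteristic, whose quantities we mark with $\circ$. There the first term of (S14) is absent. Moreover $s_j^\circ\le\min(1,es_j)$, so $R^\circ\le e^2R$. Thus $|Y^\circ|\le CK$, except with a further probability $e^{-K}$. Together these give

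$$N\int_0^L\big(|\Delta|^2+|\Delta^\circ|^2\big)dx\le K+CK^2/g\le CK. \tag{S16}$$

**Step III: comparison of the logarithms.** Integrating (S12) along $\zeta_x$ gives

$$f(\zeta_L)=NF(\zeta_L)+L-\int_0^L\Big(N\Delta^2+\frac1N\sum_k\mu_k^2\Big)dx+\text{martingale},$$

and likewise along $\zeta_x^\circ$. We subtract the two. The subtraction formula for $\tanh$ gives

$$|\tanh(\zeta_x-\phi_j)-\tanh(\zeta_x^\circ-\phi_j)|\le Cs_js_j^\circ\le C\min(s_j,s_j^2).$$

Hence $\frac1N\sum_k|\mu_k^2-\mu_k^{\circ2}|\le CR$, and the difference of the martingales has quadratic variation at most $C\int R$. By (T1), (S11), (S15) and (S16), except with total probability $3e^{-K}$,

$$\operatorname{Re}f(\phi+i\eta)-f(\phi)\le N[U(\phi)-F(\phi)]+CK\qquad\text{at }x=L. \tag{S17}$$

**Step IV: conclusion.** Take a union bound over a grid of spacing $N^{-2}$ in $[0,\phi_+]$. At fixed $\eta$, both sides of (S17) are $CN^2$-Lipschitz in $\phi$. So (S17) holds at each $\phi_n$, with the $\eta$ of a neighboring grid point. Since $|\sinh u|\le|\cosh(u+i\eta)|$,

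$$\Theta_n\le\frac{|q(\phi_n+i\eta)|}{q(\phi_n)\cos\eta},$$

which proves (c).

At each grid point, $R\ge2\operatorname{Im}\mu\ge\beta\ge1/N$ at $x=L$. So $\sinh^2(\phi-\phi_j)\le N$ for some $j$, which proves (b). $\Box$

## S4 The counting inequality

For $v\in S^{2N-1}$ use the notation (S3), and put

$$\phi=a_L,\qquad\operatorname{dev}(v)=\|a-A_\phi\|,\qquad\Sigma=\int_0^Le^{-2a}P'\,dx.$$

Call $n\ge1$ *anchored* if there is $m\ge1$, $m\ne n$, such that

$$|\phi_m-\phi_n|\le2\Lambda\quad\text{and}\quad a_m(x)\le\phi_mx/L+4\Lambda\ \text{ for all }x.$$

Let $\varphi_t$ denote the centered Gaussian density of covariance $t\cdot1$, in any dimension.

**Proposition 4.1.** *Let $K$ and $\mathcal E$ be as in Proposition 3.2. Let $G(v)\ge0$ be a measurable functional of $(a,P',z)$ that is almost surely lower semicontinuous in $v$ at each $v_n$. Suppose there is a path functional $\bar G\ge0$ such that, for every $v$ and $t>0$,*

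$$\mathbb E[G\,\varphi_t(z_L)\mid a,P']\le\bar G(a-A_\phi)\;\mathbb E[\varphi_t(z_L)\mid a,P']. \tag{S18}$$

*Let $\tilde a$ be a Brownian path and $\tilde a^0$ the corresponding bridge from $0$ to $0$. Then*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{n\ \mathrm{anchored}}G(v_n)\Big]\le e^{CK}\Big(\mathbb E\,\bar G(\tilde a)^2+\mathbb E\,\bar G(\tilde a^0)^2\Big)^{1/2}. \tag{S19}$$

The proof has three steps.

### S4.1 Step I: a bound on the Jacobian

The vector $v_n$ is a critical point of $v\mapsto a_L$. There $P_L'$ is the restriction of $P_L$ to $v_n^\perp$, and the Hessian determinant has modulus

$$J_n=\prod_{j\ne n}\big|e^{2(\phi_j-\phi_n)}-1\big|\le2\,\Theta_n\det(1+e^{-2\phi_n}P_L'). \tag{S20}$$

For any $v$ and any unit vector $\xi\in v^\perp$, apply the construction (S3) to $(P',\xi)$. Call the resulting path $b$ and the resulting operator $P''$. Then $\langle\xi,\Sigma\xi\rangle=\int e^{2(b-a)}$. With $d\xi$ the uniform probability measure, define the continuous function

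$$\Phi(v)=\int\frac{(\det\Sigma)^{1/2}\,d\xi}{\langle\xi,\Sigma\xi\rangle^{N-1}}\;e^{2b_L-2\phi}\det(1+e^{-2\phi}P_L'').$$

The first factor is a probability measure. It is the law of $\xi=\chi/\|\chi\|$, where $\chi$ is a centered Gaussian vector with covariance $\Sigma^{-1}$.

We claim that on $\mathcal E$, for anchored $n$,

$$\Phi(v_n)\ge N^{-C}e^{-4\operatorname{dev}(v_n)}\det(1+e^{-2\phi_n}P_L'). \tag{S21}$$

Take $v=v_n$, $Q=e^{-2\phi_n}P_L'$ and $T=(1+Q)^{-1}$, written in an orthonormal basis that starts with $\xi,i\xi$. Compute the coefficient of $u$ in $\det[Q+\operatorname{diag}(0,u,1,\dots,1)]$ in two ways: by a Schur complement, and as a rank-two perturbation of $1+Q$. This gives

$$e^{2b_L-2\phi_n}\det(1+e^{-2\phi_n}P_L'')=\det(1+Q)\big[(1-T_{11})T_{22}+T_{12}^2\big]. \tag{S22}$$

Conjugation by $i$ inverts the symplectic matrix $P_L'$. Since $\phi_n>0$,

$$T_{22}=\Big\langle\xi,\frac{P_L'}{e^{-2\phi_n}+P_L'}\xi\Big\rangle\ge\Big\langle\xi,\frac{P_L'}{e^{2\phi_n}+P_L'}\xi\Big\rangle=1-T_{11}\ge\frac{\langle\xi,v_m\rangle^2}{2N^4},$$

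where $m$ is the index that anchors $n$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\chi\langle\xi,v_m\rangle^2\ge\frac{(\mathbb E_\chi|\langle\chi,v_m\rangle|)^2}{\mathbb E_\chi\|\chi\|^2}\ge\frac{2/\pi}{\langle v_m,\Sigma v_m\rangle\operatorname{Tr}\Sigma^{-1}}.$$

It remains to bound the denominator. By (a), $\Sigma\ge\int_0^1\|M_x\|^{-4}dx\ge N^{-C}$, so $\operatorname{Tr}\Sigma^{-1}\le N^C$. By (S5) and $\phi_n\le\phi_+\le\phi_e+C$, we have $a_n\ge\phi_nx/L-C\Lambda-\operatorname{dev}(v_n)$. Anchoring then gives

$$\langle v_m,\Sigma v_m\rangle\le\int e^{2(a_m-a_n)}\le N^Ce^{2\operatorname{dev}(v_n)}.$$

Averaging (S22) and using Jensen's inequality proves (S21).

Now put

$$\Xi(v)=\mathbf 1_{\phi>0}\,e^{4\operatorname{dev}(v)+N[U(\phi)-F(\phi)]}\,\Phi(v).$$

By (S20), (S21) and (c), we have $J_n\le e^{CK}\Xi(v_n)$ on $\mathcal E$ for anchored $n$. So the left side of (S19) is at most $e^{CK}\mathcal I$, where

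$$\mathcal I=\mathbb E\sum_{n=1}^N\frac{G(v_n)\,\Xi(v_n)}{J_n}.$$

### S4.2 Step II: reduction to two paths

A change of variables near each nondegenerate critical point gives

$$\sum_n\frac{G(v_n)\Xi(v_n)}{J_n}\le\liminf_{t\to0}\int_{S^{2N-1}}G\,\Xi\;\varphi_t(y_L)\varphi_t(z_L)\,dv.$$

Take expectations and use Fatou's lemma. Note that $\Xi$ depends only on $(a,P')$. Lemma 1.1(iii) bounds the contribution of $y_L$. Then (S18) and Lemma 1.1(ii) bound that of $G\varphi_t(z_L)$ by $\bar G\,(N/4\pi)^{N-1}(\det\Sigma)^{-1/2}$. This determinant cancels the one in $\Phi$.

The sphere has area $2\pi^N/(N-1)!$, and $N^{N-1}/(N-1)!\le e^N$. Hence

$$\mathcal I\le N^C\Big(\frac e4\Big)^N\mathbb E\left[\mathbf 1_{\phi>0}\,\bar G\;\frac{e^{4\operatorname{dev}+N(U-F)}\,e^{2b_L-2\phi}\det(1+e^{-2\phi}P_L'')}{D^{1/2}\big(\int e^{2(b-a)}\big)^{N-1}}\right],$$

where $v$ and $\xi$ are now fixed.

By Lemma 1.1(i), applied twice, $a$, $b$ and $P''$ are independent. We average over $P''$ with Lemma 3.1. The path $b$ has drift $1-1/N$, and its density relative to drift $1$ is at most $e^{L-b_L}$. The factors $4^{\pm N}$, $e^{\pm NF}$ and $e^{\pm L}$ cancel, leaving

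$$\mathcal I\le N^C\,\mathbb E_1\left[\mathbf 1_{\phi>0}\,\bar G\;\frac{e^{4\operatorname{dev}+b_L-\phi}\;e^{N(1+U(\phi)-2\phi)}}{D^{1/2}\big(\int e^{2(b-a)}\big)^{N-1}}\right]. \tag{S23}$$

Under $\mathbb E_1$, $a-x$ and $b-x$ are independent Brownian paths.

### S4.3 Step III: convexity and cancellation

Disintegrate (S23) over $a_L=\phi$, and substitute $a=A_\phi+\tilde a$ and $b=B_\phi+\tilde b$. Then $\tilde a_L=\phi-A_\phi(L)$. After integration by parts with (S7), the Cameron–Martin density relative to two Brownian paths is

$$\exp\Big\{-N\mathcal S-2N(\alpha-1)\tilde a_L+2N\int\rho\,(\tilde b-\tilde a)\Big\}.$$

Jensen's inequality for the probability density $\rho$ gives

$$\Big(\int e^{2(b-a)}\Big)^{-(N-1)}\le|1+w|^{2(N-1)}\exp\Big\{-2(N-1)\int\rho\,(\tilde b-\tilde a)\Big\}.$$

Multiply these two factors by $e^{N(1+U-2\phi)}$. By (S8), the product is at most $\exp\{2\int\rho(\tilde b-\tilde a)\}$.

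By (S5), $b_L-\phi\le\tilde b_L$. Integrating over $x\le1$ only, $D\ge e^{-4\|\tilde a\|}/C$. So the whole integrand is at most

$$C\,\bar G(\tilde a)\,e^{8\|\tilde a\|+3\|\tilde b\|}.$$

For $\phi\le\phi_e$, $\tilde a$ is a bridge, and the integration over $\phi$ contributes $\phi_e\sqrt{g/2\pi}\le N^C$. For $\phi>\phi_e$, the integration over $\phi$ reassembles a Brownian path restricted to $\tilde a_L>0$. Since $g\ge1$, the exponential moments of $\|\tilde a\|$ and $\|\tilde b\|$ are bounded by absolute constants. The Cauchy–Schwarz inequality and $N^C\le e^{CK}$ now give (S19). $\Box$

## S5 Proofs of the theorems

### S5.1 Diagonal part of Theorem 1

Take $K=g\varepsilon^2/C_2$, with $C_2\ge C_1$ a large absolute constant. If $K<C_1\Lambda$, then (5) is trivial for large $C$. Otherwise Propositions 3.2 and 4.1 apply.

Call $n$ *bad* if $\operatorname{dev}(v_n)>\varepsilon$. On $\mathcal E$, (b) shows that consecutive $\phi_n$ differ by at most $2\Lambda$. There are two ways to be anchored.

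- The index $N$ is anchored by $N-1$. Indeed, $\phi_{N-1}\ge L-3\Lambda$ by (b), and $a_{N-1}\le x+\Lambda$ by (a).
- If $n+1$ is not bad, it anchors $n$. Indeed, $a_{n+1}\le\phi_{n+1}x/L+\frac12\ln6L+1$ by (S5).

Consequently the largest bad index, if there is one, is anchored. If there is none, all indices are anchored.

Apply Proposition 4.1 with $G=\mathbf 1\{\operatorname{dev}>\varepsilon\}$ and $\bar G(\tilde a)=\mathbf 1\{\|\tilde a\|>\varepsilon\}$. The probability that $\mathcal E$ occurs and some index is bad is at most $e^{CK-g\varepsilon^2/4}$. The same holds for the reflected sample.

So, for large $C_2$, outside an event of probability $N^Ce^{-g\varepsilon^2/C}$ we have, for all $n$,

$$\|a_n-A_{\phi_n}\|\le\varepsilon,\quad\|\check a_n-A_{\phi_n}\|\le\varepsilon,\quad\phi_n\le\phi_e+\varepsilon,\quad\|a_{-n}-A_{-\phi_n}\|\le2\varepsilon. \tag{S24}$$

The last two bounds follow from the first two and (S6). Comparing (S2) with (S6) gives $\|\ln(W_n/\mathcal W_{\tau_n})\|\le6\varepsilon$.

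### S5.2 Off-diagonal part of Theorem 1

For each unit eigenvector $\xi$ of $P_L'$, put

$$Z_x=\langle z_x,\xi\rangle,\qquad k=e^{-2a}\langle\xi,P'\xi\rangle,\qquad k_+(x)=\max_{[0,x]}k,\qquad k_-(x)=\max_{[x,L]}k.$$

Let $G$ be the indicator of the following event: $P_L'$ has simple spectrum, and for some $\xi$ with $\|\ln k\|<5N$ and some $x$,

$$Z_x^2>\varepsilon^2k_+(x)\quad\text{or}\quad(Z_L-Z_x)^2>\varepsilon^2k_-(x).$$

This condition is open in $v$.

Given $(a,P')$, $Z$ is a Gaussian martingale with $d\langle Z\rangle=2k\,dx/N$. On the set where $e^l\le k_+<e^{l+1}$ we have $\langle Z\rangle\le2e^{l+1}/g$. There are $O(N)$ such sets and $O(N)$ vectors $\xi$. Applying (T1) forward and backward in $x$ gives

$$\mathbb E[G\mid a,P']\le CN^2e^{-g\varepsilon^2/11}.$$

The set $\{G=0\}$ is closed, symmetric and convex in $z$. Weighting by $\varphi_t(z_L)$ keeps $z$ centered and Gaussian, and decreases its covariance. By (T2), (S18) holds with the constant $\bar G=CN^2e^{-g\varepsilon^2/11}$. Proposition 4.1 then shows that $G(v_n)=0$ for all $n$, outside a further event of probability $N^Ce^{-g\varepsilon^2/C}$.

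Take $v=v_n$ and $\xi=v_j$ with $|j|\ne n$. Then $Z_L=0$ and $k\le e^{2(a_j-a_n)}$. Also $\|\ln k\|\le4(L+\Lambda)<5N$ by (a). By (S24) and Lemma 2.1(ii), $a_j-a_n$ lies within $3$ of a monotone function. Hence $\min(k_+,k_-)\le Ce^{2(a_j-a_n)}$, and

$$|\langle M_xv_n,M_xv_j\rangle|=e^{2a_n}|Z_x|\le C\varepsilon\,\|M_xv_n\|\,\|M_xv_j\|.$$

The reflected sample gives the same bound for two distinct negative indices. By (S1), $|E_n^\dagger\cdot E_m|\le C\varepsilon\sqrt{W_nW_m}$ for $n\ne m$. Replacing $\varepsilon$ by $\varepsilon/C$ proves Theorem 1. $\Box$

### S5.3 Proof of Theorem 2

Choose $K=C_p'\Lambda$ with $C_p'$ large. If $C_p$ is large enough, Sec. S5.1 with $\varepsilon=1$ shows that, with probability at least $1-\frac12N^{-p}$, (S24) holds and, in both samples, $\mathcal E$ occurs and all indices are anchored.

Apply Proposition 4.1 to the reflected sample, with $G=\mathbf 1\{\max_{[L/2,L]}|a-A_\phi|<u\}$. On $[0,3L/4]$ the bridge has density at most $2$ relative to a Brownian path. Each of the two therefore stays in $(-u,u)$ on $[L/2,3L/4]$ with probability at most $Ce^{-1/(Cgu^2)}$.

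Take $u=1/(C_p''\sqrt{g\Lambda})$ with $C_p''$ large. Except with a further probability $\frac12N^{-p}$, every $n$ then has

$$\max_{[L/2,L]}|\check a_n-A_{\phi_n}|\ge u.$$

Let $\tau_e\le\tau_n\le N^{-2}$ and $x\le L/2$. By (S5) and (S24), the first term in the bracket of (S2) is at most $CL\tau_n\le C/N$ times the second. The same is true in (S6). Hence

$$\ln\frac{W_n(x)}{\mathcal W_{\tau_n}(x)}=2(\check a_n-A_{\phi_n})(L-x)+O(1/N).$$

Since $N\ge g\ge C_p\Lambda$, the error is less than $u$ for large $C_p$. This proves (7).

Finally, if $L\ge4\Lambda$, (b) supplies some $\phi_n\in[\Lambda+1,3\Lambda+1]$. For this channel $\tau_e\le\tau_n\le N^{-2}$. $\Box$

## S6 Derivation of Eq. (8)

For $V\in U(N)$, the law of the sample is invariant under $S\to VSV^T$, which sends $E_n\to\operatorname{diag}(V,\bar V)E_n$. We may therefore insert an independent Haar matrix $V$.

As a function of $V$, $E_n^\dagger\hat OE_m$ is $2\sqrt{W_nW_m}$-Lipschitz. Its mean is $o_+E_{n+}^\dagger E_{m+}+o_-E_{n-}^\dagger E_{m-}$, since the off-diagonal blocks of $\hat O$ average to zero under $V\to e^{i\theta}V$. Flux conservation gives

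$$E_{n\pm}^\dagger E_{m\pm}=\tfrac12\big(E_n^\dagger\cdot E_m\pm\tau_n\delta_{nm}\big).$$

Equation (8) follows from (T4), a union bound over $n,m$, Theorem 1, and $N\ge g$.

For independent uniform phases, the products $\bar c_nc_m$ with $n\ne m$ are centered and mutually orthogonal. The off-diagonal part of the expectation of $\hat O$ thus has mean square at most $\varepsilon^2\bar{\mathcal W}^2$, and the diagonal error is at most $\varepsilon\bar{\mathcal W}$. If only $k$ channels are excited, the total error is at most $\varepsilon\big(\sum|c_n|\mathcal W_{\tau_n}^{1/2}\big)^2\le k\varepsilon\bar{\mathcal W}$. $\Box$
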